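# Good Selection in Near-Optimal Wall-Clock Time in Parallel Computing Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel Good Selection Procedure (GSP) of Ni, Ciocan, Henderson and Hunter returns, with probability at least $1-\alpha$, one of $k$ simulated systems whose mean is within $\delta$ of the best. Its guarantee assumes normal output and replications that always finish, and it carries no bound on running time. We give a procedure with the same guarantee that (i) allows any symmetric unimodal output with unknown finite variance, (ii) allows run times that are heavy-tailed, dependent on the output and occasionally infinite, and (iii) has an explicit bound on expected wall-clock time for every number of cores. The bound is the sum of a work term, governed by the mean square root of a truncated run time, and a latency term, equal to a run-time quantile multiplied by $\log^*k$. We prove that every valid procedure needs the work term and the quantile, up to constant factors in the time and in $\delta$, and that the factor $\log^*k$ cannot be removed in general.

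## 1 Introduction

Ranking and selection (R&S) addresses the problem
$$\max_{i\in\mathcal S}\ \mu_i=E[X_i],\qquad \mathcal S=\{1,\dots,k\},\quad k\ge2,$$
where each $X_i$ can be observed only by simulation. Write $\mu_*=\max_i\mu_i$, and call system $i$ *good* if $\mu_i\ge\mu_*-\delta$. A procedure has a *probability of good selection* (PGS) guarantee if it returns a good system with probability at least $1-\alpha$ under every configuration of the means.

Ni et al. (2015) designed GSP to solve large R&S problems on many cores. Their Theorem 1 states a PGS guarantee for independent normal outputs with unknown variances. Since a replication's output may depend on its run time, GSP avoids bias by using replications in the order in which they were started. One slow replication can therefore hold up the whole procedure. Luo et al. (2015) also use this ordering, and give an asymptotic guarantee for a procedure that uses the order of completion instead.

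Later work has mostly counted replications. The knockout tournaments of Zhong and Hong (2022) give a PGS guarantee with an expected sample size linear in $k$, and Huang et al. (2026) show how tournaments can reuse samples. In the best-arm literature, $\Theta(k\delta^{-2}\log(1/\alpha))$ samples are necessary and sufficient for bounded outputs (Mannor and Tsitsiklis 2004, Even-Dar et al. 2006), and Hassidim et al. (2020) sharpen the constant. Zhou and Tian (2022) obtain the order $\sum_i\sigma_i^2\delta^{-2}\log(1/\alpha)$ for known sub-Gaussian parameters $\sigma_i^2$. Agarwal et al. (2017) and Jin et al. (2019) show that about $\log^*k$ rounds of adaptivity are needed, and suffice, for an optimal sample size.

These counts do not determine wall-clock time when run times are random. Wang et al. (2024) study this issue for parallel Monte Carlo estimation. Lancewicki et al. (2021) show that a quantile of the delay governs regret when bandit feedback has reward-dependent delays, although a pending observation does not occupy a processor in their model.

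In this paper, we (i) identify principles for abandoning slow replications safely, (ii) propose a Time-limited Good Selection Procedure (TGSP), and (iii) prove lower bounds on the wall-clock time of all valid procedures.

**Theoretical contributions.** Let $T_i$ be the run time of one replication of system $i$, and let $\sigma_i^2$ be the output variance. Let $q_i$ be the quantile of $T_i$ whose tail probability is of order $\min\{1,\delta/\sigma_i\}$. Without knowing any of these quantities, TGSP delivers the PGS guarantee on $c$ cores in expected time of order at most
$$\frac{1+\log(1/\alpha)}{c}\sum_{i=1}^k\max\Big\{1,\frac{\sigma_i^2}{\delta^2}\Big\}\Big(E\sqrt{T_i\wedge q_i}\Big)^2+(\log^*k)\max_i q_i. \tag{1}$$
This is Theorem 1. It requires only that the outputs be symmetric and unimodal with finite variance. Theorems 2 and 3 give the corresponding lower bounds. They hold already for normal outputs.

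A procedure that finishes every replication it starts must pay $E[T_i]$ in place of $(E\sqrt{T_i\wedge q_i})^2$. The ratio of these quantities is unbounded and can be infinite. With unit run times and one core, (1) gives the rate of Zhou and Tian (2022) without known variances or sub-Gaussian tails.

**Practical scope.** TGSP is a new procedure, and our results do not concern the validity of GSP itself. Its constants are large, and we report no experiments. Optimality refers to the worst configuration of the means, so we claim no savings on clearly inferior systems. We count simulation time and ignore communication time.

In §2 we describe the computing model and the design principles. §3 presents TGSP and its guarantee. §4 contains the lower bounds and a comparison with existing procedures. Complete proofs are in the appendices.

## 2 Design Principles for Procedures That Interrupt Replications

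We work in the following environment.

**Assumption 1** (*Replications*). The replications of system $i$ are i.i.d. copies of a pair $(X_i,T_i)$ with $T_i\in\{1,2,\dots\}\cup\{\infty\}$. Different systems are independent. The dependence between $X_i$ and $T_i$ is arbitrary.

**Assumption 2** (*Interruptible cores*). Time advances in ticks. In each tick the procedure gives one unit of work to each of at most $c$ distinct unfinished replications. A replication finishes and reveals its output $X$ once it has received $T$ units. Until then it reveals only that it is unfinished. It may be suspended, resumed or abandoned at no cost.

The value $T=\infty$ represents a replication that hangs. A procedure, which may be randomized, stops after $\tau\le\infty$ ticks and selects a system $K$. It is *valid* for a class of instances if
$$P[\tau<\infty,\ \mu_K<\mu_*-\delta]\le\alpha$$
on every instance in the class. Validity and almost sure termination together give the PGS guarantee.

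### 2.1 Scheduling Work on the Cores

We build TGSP from *routines*. Each routine has its own independent supply of replications, so its outcome does not depend on when it is run. A routine proceeds in *steps*. A step gives one unit of work to each replication in a set determined by the earlier steps.

Several routines run *in lockstep* if their first steps are merged, then their second steps, and so on. A merged step with $d$ units of work takes $\lceil d/c\rceil$ ticks. Hence, as in Brent (1974),
$$\text{work } W \text{ spread over at most } D \text{ steps takes at most } W/c+D \text{ ticks.}\tag{2}$$

### 2.2 Implications of Abandoning Replications

Abandoning a fraction $\epsilon$ of the replications changes the probability of any event by at most $\epsilon$, whatever the dependence between output and run time. Symmetry makes the mean a median, so probabilities are all we need to estimate. We treat missing outputs pessimistically, in the spirit of Lancewicki et al. (2021).

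For $\epsilon\in(0,1)$ define
$$q_i(\epsilon)=\min\{t\ge1:P[T_i>t]\le\epsilon\},\qquad m_i(t)=E\sqrt{T_i\wedge t},\qquad V_i(\epsilon)=\frac{m_i(q_i(\epsilon))^2}{\epsilon^2},$$
where $\min\emptyset=\infty$. Since $P[T_i\ge q_i(\epsilon)]\ge\epsilon$, we have
$$\epsilon\sqrt{q_i(\epsilon)}\le m_i(q_i(\epsilon)),\qquad\text{and so}\qquad q_i(\epsilon)\le V_i(\epsilon).\tag{3}$$

### 2.3 Allocating Simulation Time to Replications

Running every replication up to a common time limit is still wasteful. We instead allow a replication to reach age $t$ with probability $t^{-1/2}$, and weight a finished replication by $\sqrt T$. This is an instance of the classical Russian roulette, or randomized truncation; see Rhee and Glynn (2015).

With a maximal time limit $h$, the second moment of the weight and the expected work are both at most of order $m_i(h)$. Their product is the efficiency measure of Glynn and Whitt (1992). This explains the form of $V_i$.

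### 2.4 Learning the Time Limits

Time limits and sample sizes must come from pilot runs, which raises two difficulties. First, making all $k$ pilots accurate would cost a factor $\log k$. We arrange that an inaccurate pilot cannot make a system look too good, so that only the pilot of one best system has to be accurate.

Second, a pilot can itself hang. We back it up with larger pilots run at geometrically decreasing speeds, an interleaving device used by Chen and Li (2015) for best-arm algorithms. This controls the work. To control the latency as well, we use a few pools of increasingly large pilots, each with its own allowance of time.

## 3 The Time-Limited Good Selection Procedure

### 3.1 Parameters and Building Blocks

Logarithms are natural. Let $\log^{(0)}x=x$, let $\log^{(r+1)}x=\log\max\{1,\log^{(r)}x\}$, and let $\log^*x=\min\{r\ge0:\log^{(r)}x\le1\}$. The letter $C$ denotes a universal constant that may change from line to line.

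The user chooses $\alpha\in(0,1)$, $\delta>0$ and a number of rounds $R\ge1$. Set
$$\ell_1=\big\lceil16+4\log^{(R)}k+2\log(1/\alpha)\big\rceil,\qquad \ell_{r+1}=\big\lceil e^{\ell_r/4}\big\rceil .$$
A *design* is a triple $(\gamma,h,b)$ with $0<\gamma\le1/48$, an integer $h\ge1$, and $b\ge\max\{1,\gamma\sqrt h\}$. Its *cost* is $v=b^2/\gamma^2$. TGSP uses three routines, each applied to a single system.

**Probe with design $(\gamma,h,b)$.** Take $N=\lceil128b/\gamma^2\rceil$ new replications $(X_j,T_j)$. Independently draw i.i.d. time limits $L_j\in\{1,\dots,h\}$ with $P[L_j\ge t]=t^{-1/2}$ for $1\le t\le h$. In each step, advance every replication that has neither finished nor reached its limit.

If the next step would take the total work above $16Nb$, stop and return the *score* $Y=-\infty$. If this never happens, put $\omega_j=\sqrt{T_j}$ when $T_j\le L_j$ and $\omega_j=0$ otherwise, and return
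$$Y=\max\Big\{x:\hat G(x)\ge\frac12+\gamma\Big\},\qquad\text{where }\ \hat G(x)=\frac1N\sum_{j=1}^N\omega_j\mathbf 1\{X_j\ge x\}$$
and $\max\emptyset=-\infty$. A probe takes at most $h$ steps and at most $Cv$ units of work.

**Pilot of level $\lambda$.**

1. Advance $32\lambda$ pairs of new replications step by step until at least half of the pairs have both members finished. Record the absolute difference of the outputs for each finished pair, and zero for each other pair. Let $S$ be the $(8\lambda)$th largest record, and set $\gamma=1/(48\max\{1,S/\delta\})$.
2. Advance $n=\lceil12\lambda/\gamma\rceil$ new replications step by step until at most $n\gamma/2$ are unfinished. Let $h$ be the number of steps this takes. Set $b=\frac2n\sum_{j=1}^n\sqrt{T_j\wedge h}$ and return $(\gamma,h,b)$.

More than $n\gamma/2$ of the replications in Part 2 have $T_j\ge h$, so the result is a design. Part 1 follows the two-stage idea of Stein (1945). Part 2 estimates a run-time quantile in the manner of Weisz et al. (2019).

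**Calibration of level $\ell$.** Run independent pilots $j=0,1,2,\dots$ of levels $\ell(j+1)^2$. In step $u$ of the calibration, pilot $j$ makes one step if $2^j$ divides $u$. Stop when some pilot finishes and return its design. Here and below, ties are broken by index.

### 3.2 Selection under Unknown Variances and Run Times

1. **(Stage 1)** Give each system $R$ independent calibrations, of levels $\ell_1,\dots,\ell_R$. A system is *open* until one of them finishes. It then receives that design, and its other calibrations are discarded. *Pool $r$* consists of the level-$\ell_r$ calibrations of the open systems.

   For $H=1,2,4,\dots$, give pools $r=1,\dots,R$ one turn each. In its turn, pool $r$ resumes in lockstep from where it was suspended. The turn ends when each of its calibrations has finished or made $H$ steps in total, or after $H+\lceil2^{-r}RH\rceil$ ticks, whichever comes first. The stage ends when no system is open.

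2. **(Stage 2)** Rank the systems by decreasing design cost. For $g=0,\dots,\lfloor\log_2k\rfloor$, let group $g$ contain those with rank in $[2^g,2^{g+1})$. For $r=1,\dots,R$, do the following in every group that has $n\ge2$ survivors, running all probes of the round in lockstep.

   (a) Probe each survivor $M_r=32\cdot4^r\ell_r$ times with its design.

   (b) Let its statistic be its $(\bar p_rM_r)$th largest score, where $\bar p_r=\frac12+3\cdot2^{-r-3}$.

   (c) Keep the $\lceil ne^{-\ell_r/2}\rceil$ systems with the largest statistics.

3. **(Stage 3)** Each group now has one survivor. Running all probes in lockstep, probe the survivor of group $g$ a further $32(\ell_1+g)$ times. Let its statistic be the $12(\ell_1+g)$th largest of these scores. Select the survivor with the largest statistic.

Stage 2 combines median elimination (Even-Dar et al. 2006) with the aggressive elimination rates of Agarwal et al. (2017). It applies them to quantiles, as in the formulation of Szörényi et al. (2015). Grouping by cost before a weighted final comparison is adapted from the variance grouping of Zhou and Tian (2022).

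### 3.3 Guaranteeing Good Selection and Fast Termination

In place of normality we require the following.

**Assumption 3.** Each $X_i$ has finite variance $\sigma_i^2$ and a density that is symmetric about $\mu_i$ and nonincreasing on $[\mu_i,\infty)$.

The shapes of the densities are unknown and may differ between systems.

**Theorem 1.** *Under Assumptions 1–3, TGSP is valid. With $\epsilon_i=\min\{1,\delta/\sigma_i\}/768$, its wall-clock time satisfies*
$$E[\tau]\le C\left[\frac{1+\log(1/\alpha)+\log^{(R)}k}{c}\sum_{i=1}^kV_i(\epsilon_i)+R\max_iq_i(\epsilon_i)\right].\tag{4}$$
*In particular, if $P[T_i=\infty]<\epsilon_i$ for all $i$, then $E[\tau]<\infty$ and TGSP selects a good system with probability at least $1-\alpha$.*

The full proof is in §A.1.

*Sketch of Proof.* Under any design, a score of system $i$ exceeds $\mu_i$ with probability at most $1/4$. With high probability, a best system receives a design under which its score reaches $\mu_*-\delta$ with probability at least $3/4$. Stage 2 retains a system for which this probability is at least $1/2$, and Stage 3 separates it from the finalists that are not good.

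In both Stages 1 and 2, the fraction of systems that need level $\ell_r$ falls much faster than $\ell_r$ grows. The first level therefore accounts for most of the work, and each level adds the order of $\max_iq_i(\epsilon_i)$ to the latency. ∎

### 3.4 Choice of Parameter $R$

Taking $R=\log^*k$ in (4) gives (1). For $k=10^6$ this means $R=3$. When there are many more cores than systems, one can take
$$R=\max\{1,\ \log^*k-\log^*(c/k)+1\}.\tag{5}$$
Then $\log^*(\log^{(R)}k)\le\max\{0,\log^*(c/k)-1\}$, so $\log^{(R)}k\le\max\{1,c/k\}$.

## 4 Efficiency Study

Throughout this section $\alpha\le1/8$, and "valid" means valid for instances with normal outputs. The lower bounds hold even for procedures that know the marginal distributions of the run times. They are proved in §A.2.

### 4.1 Limits on All Parallel Procedures

**Theorem 2.** *Fix any run-time distributions and any $\sigma_i\ge8\delta$, and put $\eta_i=4\delta/\sigma_i$. On the instance where $X_i\sim N(0,\sigma_i^2)$ is independent of $T_i$, every valid procedure satisfies*
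$$E[\tau]\ge\max\left\{\frac{\log(1/(4\alpha))}{2c}\sum_{i=1}^kV_i(\eta_i),\ \ \frac34\max_iq_i(\eta_i)\right\}.$$
*If the procedure finishes every replication that it starts, then $V_i(\eta_i)$ can be replaced by $E[T_i]/\eta_i^2$.*

Suppose that $\delta\le\min_i\sigma_i$. The quantities $V_i(\epsilon_i)$ and $q_i(\epsilon_i)$ in Theorem 1 are then exactly those of Theorem 2 at tolerance $\delta/3072$. Thus, for every vector of variances and run-time distributions, the bounds agree up to constant factors in time and tolerance, apart from the factor $\log^*k$ on the latency.

If $q_i(\epsilon/2)\le\kappa\,q_i(\epsilon)$ for all $i$ and $\epsilon$, then $V_i(\epsilon/2)\le4\kappa V_i(\epsilon)$. In that case the comparison holds at the same tolerance, with a constant depending on $\kappa$. Geometric, Pareto and rounded log-normal run times each satisfy this condition for some $\kappa$.

The next result shows that the factor $\log^*k$ is necessary.

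**Theorem 3.** *Suppose all systems have the same run-time distribution. Fix $\sigma\ge8\delta$, and suppose $q=q_1(4\delta/\sigma)$ is finite. For every valid procedure there is an instance with these run times, and with normal outputs whose variances lie in $[\sigma^2,2\sigma^2]$, on which*
$$E[\tau]\ge\frac q6\big(\log^*k-\log^*(c/k)-6\big).$$

**Corollary 1.** *Fix $\sigma\ge8\delta$ and an almost surely finite run-time distribution common to all systems. Over normal instances with variances in $[\sigma^2,2\sigma^2]$, the smallest worst-case expected time of a valid procedure is*
$$\Theta\left(\frac{k\log(1/\alpha)}{c}+\max\{1,\ \log^*k-\log^*(c/k)\}\right),$$
*uniformly in $k$, $c$ and $\alpha$.*

*Proof.* The upper bound is Theorem 1 with (5). Theorem 2 gives the first term of the lower bound and also $E[\tau]\ge3/4$. Theorem 3 gives the remaining term. ∎

### 4.2 Comparison with Existing Procedures

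Let $P[T_i\ge t]=t^{-\beta}$ for $t=1,2,\dots$, and let the outputs be normal with common $\sigma\ge8\delta$.

If $1/2<\beta\le1$, then $E\sqrt{T_i}<\infty=E[T_i]$. GSP and the knockout tournaments have infinite expected time. The expected time of TGSP is at most
$$C_\beta\left[\frac{k\sigma^2\log(1/\alpha)}{c\,\delta^2}+\Big(\frac\sigma\delta\Big)^{1/\beta}\log^*k\right],$$
where $C_\beta$ depends only on $\beta$. The work term has the same order as for unit run times.

A gap remains when $\beta>1$. GSP and the knockout tournaments wait for the first replication of every system. With probability at least $1-1/e$, one of these takes at least $\lfloor k^{1/\beta}\rfloor$ ticks, however many cores are available. For $c=k$ and fixed $\alpha$, $\beta$ and $\sigma/\delta$, TGSP takes expected time $O(\log^*k)$, which is optimal by Corollary 1.

# Appendices

## A.1 Proof of Theorem 1

The proof uses one lemma for each routine. For a binomial variable $B$ with $n$ trials, we use Hoeffding's bound $P[\pm(B-EB)\ge ny]\le e^{-2ny^2}$. We also use the Chernoff bounds $P[B\le EB/2]\le e^{-EB/8}$ and $P[B\ge2EB]\le e^{-EB/3}$.

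In the lemmas we fix a system and drop its index. We write $\epsilon=\epsilon_i$, $q=q_i(\epsilon_i)$ and $V=V_i(\epsilon_i)$. A design is *adequate* if
$$P[X\ge\mu-\delta]\ge\tfrac12+3\gamma,\qquad P[T>h]\le\gamma,\qquad m(h)\le b.\tag{6}$$

**Lemma 1.** *Under every design, the score of a probe satisfies $P[Y>\mu]\le1/4$. Under an adequate design, also $P[Y\ge\mu-\delta]\ge3/4$.*

*Proof.* Define $\hat G$ and $U=\sum_j(T_j\wedge L_j)$ as if the probe were never stopped early. It is stopped early exactly when $U>16Nb$. The distribution of $L_j$ gives
$$E\hat G(x)=P[X\ge x,\ T\le h],\qquad \operatorname{Var}\hat G(x)\le\frac{E\omega_1^2}{N}\le\frac{m(h)}N .$$
It also gives $EU=N\,E\sum_{t=1}^{T\wedge h}t^{-1/2}$, so $Nm(h)\le EU\le2Nm(h)$.

Suppose $m(h)\le32b$. If $Y>\mu$ then $\hat G(\mu)\ge\frac12+\gamma$, whereas $E\hat G(\mu)\le\frac12$. By Chebyshev's inequality this has probability at most $32b/(N\gamma^2)\le1/4$.

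Suppose instead that $m(h)>32b$. Then $EU>32Nb$. The summands of $U$ lie in $[0,h]$, so $\operatorname{Var}U\le h\,EU$. Since $b\ge\gamma\sqrt h$,
$$P[Y>-\infty]\le P[U\le EU/2]\le\frac{4h}{EU}\le\frac{h\gamma^2}{1024\,b^2}\le\frac14 .$$

Finally, let the design be adequate. Markov's inequality gives $P[U>16Nb]\le1/8$. Also $E\hat G(\mu-\delta)\ge\frac12+2\gamma$, so
$$P\big[\hat G(\mu-\delta)<\tfrac12+\gamma\big]\le\frac b{N\gamma^2}\le\frac1{128}.$$
Outside these two events, $Y\ge\mu-\delta$. ∎

**Lemma 2.** *Consider a pilot of integer level $\lambda\ge16$.*

*(a) It returns an inadequate design with probability at most $2e^{-\lambda}$.*

*(b) If $q<\infty$, it needs more than $2q$ steps with probability at most $3e^{-\lambda}$.*

*(c) If $q<\infty$, there is a function $Z\ge0$ of its replications, with $EZ^2\le4/\lambda$, such that the following holds for all $x>0$. The work in the first $\lfloor xq\rfloor$ steps is at most $77\lambda V\max\{x,\sqrt x\}(1+Z)$. If the pilot finishes within $xq$ steps, its design has cost at most $4V\max\{1,x\}(1+Z)^2$.*

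*Proof.* (a) Let $X'$ be an independent copy of $X$, and choose $s_0>0$ with $P[|X-X'|\le s_0]=1/8$. By Assumption 3, the interval centered at $\mu$ is the most probable interval of its length. Hence $P[|X-\mu|\le s_0]\ge1/8$. The map $s\mapsto P[\mu-s\le X\le\mu]$ is concave and nondecreasing, so
$$P[X\ge\mu-\delta]\ge\tfrac12+\tfrac1{16}\min\{1,\delta/s_0\}.$$
The first condition in (6) therefore holds whenever $S\ge s_0$.

Consider all $32\lambda$ pairs, finished or not. Except with probability $e^{-\lambda}$, fewer than $8\lambda$ of them have absolute difference at most $s_0$. At least $16\lambda$ pairs are finished when Part 1 ends, so in that case $S\ge s_0$.

Now condition on Part 1. Let $\bar F(t)=P[T>t]$, and let $\bar F_n$ be its empirical version for the $n$ replications of Part 2. We use a ratio inequality of the kind in Wellner (1978). While $\bar F(t)>0$, the ratio $\rho_t=\bar F_n(t)/\bar F(t)$ is a martingale in $t$. If $\bar F(t_0)\ge\gamma$, Doob's inequality and the Chernoff calculation give
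$$P\Big[\min_{t\le t_0}\rho_t\le\tfrac12\Big]\le\inf_{s>0}e^{s/2}E\,e^{-s\rho_{t_0}}\le e^{-n\gamma/8}\le e^{-\lambda}.$$
Let $t_0$ increase. Except with probability $e^{-\lambda}$, we get $\bar F_n(t)>\bar F(t)/2$ for every $t$ with $\bar F(t)\ge\gamma$.

On this event, $\bar F_n(h)\le\gamma/2$ forces $\bar F(h)<\gamma$. For $t<h$ we have $\bar F_n(t)>\gamma/2$, so $2\bar F_n(t)\ge\bar F(t)$ whether or not $\bar F(t)\ge\gamma$. Multiplying by $\sqrt{t+1}-\sqrt t$ and summing over $0\le t<h$ gives $b\ge m(h)$.

(b) A pair is unfinished after $q$ steps with probability at most $2\epsilon\le1/8$. So Part 1 lasts more than $q$ steps with probability at most $e^{-\lambda}$.

Let $\bar S\ge S$ be the $(8\lambda)$th largest absolute difference among all pairs, finished or not. Chebyshev's inequality gives
$$P[|X-X'|>4\sigma y]\le1/(8y^2),\tag{7}$$
so $P[\bar S>4\sigma]\le e^{-\lambda}$.

If $S\le4\sigma$, then $\gamma\ge4\epsilon$. The number of replications in Part 2 with $T>q$ is then dominated by a binomial variable with mean $n\gamma/4$. It exceeds $n\gamma/2$ with probability at most $e^{-n\gamma/12}\le e^{-\lambda}$.

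(c) If Part 1 never ends, set $S=0$ and draw the sample for Part 2 anyway. By (7), for $y\ge2$,
$$P[\bar S>4\sigma y]\le\binom{32\lambda}{8\lambda}(8y^2)^{-8\lambda}\le\Big(\frac e{2y^2}\Big)^{8\lambda}\le y^{-8\lambda}.$$
Thus $Z'=(\bar S/(4\sigma)-2)^+$ satisfies $EZ'^2\le1/\lambda$. The definitions of $\gamma$ and $\epsilon$ give $\epsilon/\gamma\le(2+Z')/4$. In particular $E[\epsilon/\gamma]\le1$.

Write $m=m(q)$ and $\bar m=\frac1n\sum_j\sqrt{T_j\wedge q}$. Given Part 1, $\bar m$ has mean $m$. By (3), its conditional variance is at most
$$\frac{E[T\wedge q]}n\le\frac{m\sqrt q}{n}\le\frac{m^2\gamma}{12\lambda\epsilon}.$$
Hence $Z''=(\epsilon/\gamma)|\bar m/m-1|$ satisfies $EZ''^2\le E[\epsilon/\gamma]/(12\lambda)\le1/\lambda$. Put $Z=Z'+Z''$. Then $EZ^2\le4/\lambda$, and since $m=\epsilon\sqrt V$,
$$\bar m/\gamma\le\sqrt V\,(1+Z).\tag{8}$$

In the first $\lfloor xq\rfloor$ steps, Part 1 uses at most $64\lambda xq\le64\lambda xV$ units of work. For Part 2, note that
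$$T\wedge xq\le\max\{x,\sqrt x\}\sqrt q\,\sqrt{T\wedge q}.$$
Its work is therefore at most $\max\{x,\sqrt x\}\sqrt q\,n\bar m$. The work bound follows from (3), (8) and $n\le13\lambda/\gamma$.

If $h\le xq$, then $b\le2\max\{1,\sqrt x\}\,\bar m$. The cost bound follows from (8). ∎

**Lemma 3.** *A calibration of integer level $\ell\ge16$ returns an inadequate design with probability at most $3e^{-\ell}$. If $q<\infty$, then its number of steps $D$, its work $W$ and the cost $v$ of its design satisfy*
$$P[D>2q]\le3e^{-\ell},\qquad E(D-2q)^+\le8qe^{-\ell},\qquad EW\le C\ell V,\qquad E(v-16V)^+\le CV/\ell .$$

*Proof.* Write $\lambda_j=\ell(j+1)^2$. The first claim follows by summing Lemma 2(a) over the pilots.

Let $A=\max\{1,D/(2q)\}$. If pilot $s$ needs at most $2q$ steps, then $A\le2^s$. By Lemma 2(b), $P[A>2^s]\le3e^{-\lambda_s}$ for all $s\ge0$. Therefore
$$E[A-1]\le\sum_{s\ge0}2^s\cdot3e^{-\lambda_s}\le4e^{-\ell}.$$
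This proves both claims about $D$.

Define $A_j\ge A$ in the same way for the calibration with pilot $j$ removed. It is independent of the variable $Z_j$ that Lemma 2(c) attaches to pilot $j$. For $s\ge1$, at least one of the pilots $s-1$ and $s$ remains, so $P[A_j>2^s]\le3e^{-\ell s^2}$. Hence
$$EA_j\le2+\sum_{s\ge1}2^s\cdot3e^{-\ell s^2}\le3 .$$

Pilot $j$ makes at most $xq$ steps, where $x=2^{1-j}A_j$. For this $x$ we have $\max\{x,\sqrt x\}\le2^{1-j/2}A_j$. By Lemma 2(c) and independence,
$$EW\le\sum_{j\ge0}77\lambda_jV\,2^{1-j/2}\,E[A_j]\,E[1+Z_j]\le C\ell V .$$

The pilot $j$ that supplies the design finishes within $2Aq$ steps, so $v\le8VA(1+Z_j)^2\le16VA(1+Z_j^2)$. Whichever pilot this is,
$$(v-16V)^+\le16V\Big(A-1+\sum_{j\ge0}A_jZ_j^2\Big).$$
The right side has expectation at most $16V(4e^{-\ell}+12\sum_j1/\lambda_j)\le CV/\ell$. ∎

**Proof of Theorem 1.** The levels satisfy
$$\ell_{r+1}\ge2\ell_r,\qquad \ell_R\ge16+4\log k,\qquad \sum_{r\ge2}4^r\ell_re^{-\ell_{r-1}/2}\le C.\tag{9}$$
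The first inequality holds because $e^{y/4}\ge2y$ for $y\ge16$. For the second, if $\ell_r\ge16+4y$ with $y\ge0$, then $\ell_{r+1}\ge e^4e^y\ge16+4e^y$, and we apply this $R-1$ times. The third follows from the first and from $\ell_r\le2e^{\ell_{r-1}/4}$. By the second inequality, each group has one survivor after Stage 2.

*Validity.* Fix a best system $i^*$. By Lemma 3, the probability that any of its $R$ calibrations would return an inadequate design is at most $\sum_r3e^{-\ell_r}\le4e^{-\ell_1}$.

Condition on an outcome of Stage 1 in which the stage ends and $i^*$ has an adequate design. All later probes are independent. Let $x=\mu_*-\delta$, and let $\pi_i$ be the probability that a score of system $i$ is at least $x$. By Lemma 1, $\pi_{i^*}\ge3/4$, and $\pi_i\le1/4$ for every system that is not good.

Put $p_r=\frac12+2^{-r-2}$, so that $p_0=3/4$ and
$$p_{r-1}-\bar p_r=\bar p_r-p_r=2^{-r-3}.$$
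Suppose the group of $i^*$ enters round $r$ with a survivor $j$ such that $\pi_j\ge p_{r-1}$. We claim that it leaves with a survivor $i$ such that $\pi_i\ge p_r$, except with probability $e^{-\ell_r}+e^{-\ell_r/2}$. This is immediate if $j$ is the only survivor, so suppose there are $n\ge2$.

A statistic is at least $x$ exactly when at least $\bar p_rM_r$ scores are at least $x$. By Hoeffding's bound, the statistic of $j$ is below $x$ with probability at most $e^{-\ell_r}$. Likewise, a system with $\pi_i<p_r$ has statistic at least $x$ with probability at most $e^{-\ell_r}$. By Markov's inequality, the probability that $\lceil ne^{-\ell_r/2}\rceil$ or more such systems do so is at most $e^{-\ell_r/2}$.

Outside these events, either $j$ is kept, or every kept system has statistic at least $x$. In the latter case some kept system has $\pi_i\ge p_r$. This proves the claim. Hence some finalist has $\pi_i\ge1/2$, except with probability $\sum_r(e^{-\ell_r}+e^{-\ell_r/2})$.

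In Stage 3, a statistic is at least $x$ exactly when at least $3/8$ of the scores are. The finalist from group $g$ has statistic at least $x$ if $\pi_i\ge1/2$, and below $x$ if $\pi_i\le1/4$, except with probability $e^{-\ell_1-g}$. If no such exception occurs, the selected system is good. The total error probability is at most
$$4e^{-\ell_1}+\sum_r\big(e^{-\ell_r}+e^{-\ell_r/2}\big)+2e^{-\ell_1}\le2e^{-\ell_1/2}\le\alpha .$$

*Time spent in Stage 1.* Write $q_i=q_i(\epsilon_i)$, $V_i=V_i(\epsilon_i)$, $q_{\max}=\max_iq_i$ and $V_{\rm tot}=\sum_iV_i$. We may assume $q_{\max}<\infty$.

Let $D_{ir}$ and $W_{ir}$ be the steps and work that the $r$th calibration of system $i$ would use if run to its end. Define
$$B_0=\mathcal S,\qquad B_r=\{i:D_{ir}>2q_i\},\qquad \Gamma_r=\sum_{i\in B_{r-1}}W_{ir},$$
$$H^*=\max\{2q_{\max},\ \max_iD_{iR}\}+\frac1{cR}\sum_{r=1}^R2^r\Gamma_r .$$

Consider a pass through the pools with $H\ge H^*$. Suppose every open system lies in $B_{r-1}$ when pool $r$ begins its turn, as is true for $r=1$. The remaining work of the pool is at most $\Gamma_r\le c\,2^{-r}RH$. By (2), the pool completes its first $H$ steps within its allowance. Every system still open then has $D_{ir}>H$, and so lies in $B_r$.

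By induction, a system still open after turn $R$ would have $D_{iR}>H$, which is impossible. The last value $H_f$ of $H$ therefore satisfies $H_f\le2H^*$. A pass takes at most $3RH$ ticks, so Stage 1 takes at most $6RH_f$ ticks. Moreover, every assigned design has $h\le H_f$.

By Lemma 3 and (9),
$$E\max\{2q_{\max},\ \max_iD_{iR}\}\le2q_{\max}+8kq_{\max}e^{-\ell_R}\le3q_{\max}.$$
Lemma 3 also gives $E\Gamma_1\le C\ell_1V_{\rm tot}$. For $r\ge2$, the set $B_{r-1}$ is independent of the variables $W_{ir}$, so $E\Gamma_r\le Ce^{-\ell_{r-1}}\ell_rV_{\rm tot}$. Using (9) again,
$$R\,E[H_f]\le C\big(Rq_{\max}+\ell_1V_{\rm tot}/c\big).\tag{10}$$

*Time spent in Stages 2 and 3.* Let $v_i$ be the cost of the design assigned to system $i$. It comes from one of the $R$ calibrations, so Lemma 3 gives
$$Ev_i\le16V_i+\sum_rCV_i/\ell_r\le CV_i .\tag{11}$$

Group $g$ has at most $2^g$ members. If it has at least two survivors at the start of round $r\ge2$, then it has at most $2^{g+1}e^{-\ell_{r-1}/2}$, because $\lceil y\rceil\le2y$ for $y>1$. By (9), it uses at most $C\ell_12^g$ probes in Stages 2 and 3 together.

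Order the costs as $v_{(1)}\ge\dots\ge v_{(k)}$. A probe in group $g$ uses at most $Cv_{(2^g)}$ units of work. For $g\ge1$ we have $2^{g-1}v_{(2^g)}\le\sum_{2^{g-1}<j\le2^g}v_{(j)}$, and so $\sum_g2^gv_{(2^g)}\le2\sum_iv_i$.

The two stages consist of at most $R+1$ batches of probes, each of at most $H_f$ steps. By (2), they take at most
$$\frac{C\ell_1}c\sum_iv_i+(R+1)H_f$$
ticks. Adding Stage 1 and applying (10) and (11) proves (4). Finally, $P[T_i=\infty]<\epsilon_i$ implies $q_i<\infty$, which gives the last statement of the theorem. ∎

## A.2 Proofs of Theorems 2 and 3

Both proofs use a change of measure, as is standard for best-arm problems (Kaufmann et al. 2016). The alternative instances place the evidence for a changed mean mainly in the slow replications. A small increase in variance allows this while keeping the output exactly normal.

**Lemma 4.** *Let $\sigma\ge8\delta$ and $\eta=4\delta/\sigma$, and let $X\sim N(0,\sigma^2)$ be independent of $T$. Let $0\le w\le1/\eta$ satisfy $E\,w(T)=1$. There are densities $f^+,f^-\ge1/2$, relative to the law of $(X,T)$, such that*
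$$E[f^\pm\mid T]=1,\qquad E[(f^\pm-1)^2\mid T]\le\eta^2w(T)^2 .$$
*Under $f^\pm$, the run time keeps its distribution and the output is $N(\pm2\delta,(1+\eta/2)\sigma^2)$.*

*Proof.* Put $\theta=\eta/2\le1/4$. The density of $N(\theta,1+\theta)$ relative to $N(0,1)$ is
$$\psi(z)=\frac{e^{-\theta/2}}{\sqrt{1+\theta}}\exp\left\{\frac{\theta(z+1)^2}{2(1+\theta)}\right\}\ge e^{-\theta}\ge1-\theta .$$
A Gaussian integral gives
$$E\,\psi(X/\sigma)^2=(1-\theta^2)^{-1/2}e^{\theta^2/(1-\theta)}\le e^{2\theta^2}\le1+\eta^2 .$$
Take $f^\pm(x,t)=1+w(t)\,(\psi(\pm x/\sigma)-1)$. Since $w\theta\le1/2$, we have $f^\pm\ge1/2$. Averaging over $X$ gives the two conditional moments. Averaging over $T$ gives $\psi(\pm x/\sigma)$, which identifies the distribution of the output. ∎

Let $P_0$ denote the instance in Theorem 2. Given $w$, let $P_i^\pm$ be the instances obtained by applying Lemma 4 to system $i$ alone. Under $P_i^+$ only system $i$ is good, and under $P_i^-$ system $i$ is not good. Validity therefore gives
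$$P_i^+[\tau<\infty,\ K\ne i]\le\alpha,\qquad P_i^-[\tau<\infty,\ K=i]\le\alpha .\tag{12}$$

Let $\mathcal F_t$ contain the procedure's internal randomness and its observations through tick $t$. Run times have the same distribution under all these instances. Hence the likelihood ratio $\Lambda_t$ of $P_i^\pm$ to $P_0$ on $\mathcal F_t$ is the product of $f^\pm(X,T)$ over the replications of system $i$ that have finished by tick $t$.

Under $P_0$, condition on $\mathcal F_{t-1}$ and on which replications finish in tick $t$. The new factors of $\Lambda_t$ are then independent, and they have the conditional moments stated in Lemma 4.

**Proof of Theorem 2.** Fix $i$, and write $\eta=\eta_i$ and $q=q_i(\eta)$.

First take $w(t)=\mathbf 1\{t\ge q\}/P[T_i\ge q]$, which is at most $1/\eta$. Then $\Lambda_t=1$ for all $t<q$. By (12), $P_0[\tau<q]\le2\alpha\le1/4$. This gives $E_0[\tau]\ge3q/4$, including when $q=\infty$.

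We may now assume that $q<\infty$ and $E_0[\tau]<\infty$. For $y\ge1/2$ we have $-\log y\le-(y-1)+(y-1)^2$. So, for any $w$ allowed in Lemma 4,
$$E_0[-\log\Lambda_t]\le\eta^2E_0\sum w(T)^2,$$
where the sum is over all replications of system $i$ that the procedure ever finishes.

For $\mathcal A\in\mathcal F_t$, the data-processing inequality gives
$$E_0[-\log\Lambda_t]\ge P_0[\mathcal A]\log\big(1/P_i^\pm[\mathcal A]\big)-\log2 .$$
One of the events $\{K\ne i\}$ and $\{K=i\}$ has $P_0$-probability at least $1/2$. Intersect it with $\{\tau\le t\}$, use the matching inequality in (12), and let $t\to\infty$. We obtain
$$\eta^2E_0\sum w(T)^2\ge\tfrac12\log\frac1{4\alpha}.\tag{13}$$

Now take $w(t)=\sqrt{t\wedge q}/m_i(q)$, which is at most $1/\eta$ by (3). Then $\eta^2w(T)^2\le T/V_i(\eta)$. By (13), the expected work spent on system $i$ is at least $\frac12V_i(\eta)\log(1/(4\alpha))$. The total work is at most $c\tau$, so summing over $i$ proves the stated bound.

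For the last statement, take $w\equiv1$ in (13). The expected number of replications of system $i$ is then at least $\frac12\eta^{-2}\log(1/(4\alpha))$. The decision to start a replication is independent of its run time. If every started replication is finished, the expected work on system $i$ is therefore $E[T_i]$ times the expected number of its replications. ∎

**Proof of Theorem 3.** The argument proceeds round by round, in the spirit of Agarwal et al. (2017). The procedure need not work in rounds, so we construct them from the run times.

Take all $\sigma_i=\sigma$ and $w(t)=\mathbf 1\{t\ge q\}/P[T\ge q]$, and consider the instances $P_i^+$. Call a replication *informative* if $T\ge q$. Only informative replications affect $\Lambda_t$, and each contributes a factor with conditional second moment at most $2$. Let $J_t$ count the informative replications of system $i$ finished by tick $t$. Then $\Lambda_t^2e^{-J_t}$ is a $P_0$-supermartingale, so
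$$E_0\big[\Lambda_t^2e^{-J_t}\big]\le1 .\tag{14}$$

Put $d=\lceil q/2\rceil$. For $r\ge1$, let $N_{ir}$ be the number of replications of system $i$ that are allotted at least $d$ units of work in ticks $1,\dots,(r-1)d+1$. This number is $\mathcal F_{(r-1)d}$-measurable, and $\sum_iN_{ir}\le cr$. An informative replication that finishes by tick $rd$ receives at least $q-(d-1)\ge d$ units in those ticks. Hence $J_{rd}\le N_{ir}$.

Let $x_0=\max\{5,c/k\}$ and $x_{r+1}=e^{3x_r}$. Let $\mathcal E_{ir}=\{N_{ir}\le x_r\}$ for $r\ge1$, and let $\mathcal E_{i0}$ be the sure event. By (14) and the Cauchy–Schwarz inequality,
$$P_i^+[\mathcal E_{ir}\cap\mathcal A]\le e^{x_r/2}\sqrt{P_0[\mathcal A]}\qquad\text{for all }\mathcal A\in\mathcal F_{rd}.\tag{15}$$

At most $c(r+1)/x_{r+1}$ of the events $\mathcal E_{i,r+1}^c$ can occur together. Since $x_r\ge\max\{c/k,\,r+1\}$, their average $P_0$-probability is at most $x_r^2e^{-3x_r}$. By (15) and concavity of the square root,
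$$\frac1k\sum_iP_i^+[\mathcal E_{ir}\cap\mathcal E_{i,r+1}^c]\le x_re^{-x_r}.$$

Let $s\ge1$ satisfy $x_{s+1}\le k$. The events $\{\tau\le sd,\ K=i\}$ are disjoint, so the same reasoning gives
$$\frac1k\sum_iP_i^+\big[\mathcal E_{is}\cap\{\tau\le sd,\ K=i\}\big]\le e^{x_s/2}k^{-1/2}\le e^{-x_s}.$$
If $\mathcal E_{is}$ fails, then $\mathcal E_{ir}\cap\mathcal E_{i,r+1}^c$ occurs for some $r<s$. Adding the bounds,
$$\frac1k\sum_iP_i^+[\tau\le sd,\ K=i]\le\sum_{r\ge0}x_re^{-x_r}<\frac18 .$$
By (12), some $i$ has $P_i^+[\tau\le sd]\le1/4$. On that instance $E[\tau]\ge3sq/8$.

It remains to choose $s$. For $x\ge5$ we have $3x\le e^x$, so $\log^*x_{r+1}\le\log^*x_r+2$. Also $\log^*x_0\le\log^*(c/k)+2$. Take
$$s=\left\lfloor\frac{\log^*k-\log^*x_0-3}2\right\rfloor\ge\frac{\log^*k-\log^*(c/k)-6}{2}.$$
If $s<1$, the bound in the theorem is not positive and there is nothing to prove. Otherwise $\log^*x_{s+1}<\log^*k$, so $x_{s+1}\le k$, and the bound $E[\tau]\ge3sq/8$ proves the theorem. ∎
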